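# Head Dimension and Running Time of Recursive Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the running time of recursive hard attention transformers with feedforward networks depends on the dimension of their queries and keys. For all $2\le r<s\le 2r$ we give a problem that is undecidable over the reals below head dimension $r$, takes exponentially many iterations for head dimensions $r,\dots,s-1$, and takes at most quadratically many from $s$ on. The exponential bound is unconditional, allows any depth, width and number of heads, and already holds for integer inputs. The limit $2r$ is exact. Over the integers or rationals, all problems whose binary certificates can be checked efficiently with head dimension $r$ are efficiently decidable with head dimension $2r$ if and only if $\mathbf P=\mathbf{NP}$.

## 1 Introduction

Transformers that can read their own output simulate Turing machines, as shown by Pérez et al. [2021] and Merrill and Sabharwal [2024]. Ehrmuth [2026] extended this line of work to inputs and intermediate results that are numbers. With hard attention and feedforward networks, these recursive transformers have the same power as linear BSS-machines with degree-2 branching, a restriction of the model of Blum, Shub, and Smale [1989]. For a single pass over numerical data, a description by quadratic inequalities was given earlier by Bergsträßer et al. [2024].

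Lower bounds in terms of the head dimension were proved by Sanford et al. [2023] and Amsel et al. [2024]. They concern approximation by one attention layer. For chain of thought with any number of layers, Amiri et al. [2025] proved linear lower bounds for hard attention. Le et al. [2026] obtained a hierarchy in the number of steps, which does not distinguish between head dimensions.

**Motivation** The simulation of a quadratic branching state by Ehrmuth [2026] uses a head whose dimension grows with the number of variables of that state. Width, depth and the number of heads grow with the machine as well, so the equivalence does not say which of these parameters matter. We ask the following question. *Suppose that the heads are already large enough to solve a problem. Can larger heads solve it much faster, and how much larger must they be?*

**Main Results** Larger heads can be exponentially faster, and it can be necessary to double their dimension. Our problem asks whether two vectors that move polynomially through $\mathbb R^r$ form an obtuse angle at one of the times $1,\dots,N$. A head of dimension $r$ can check any single time. We show that with head dimension $2r-1$ at least $N$ comparisons of attention scores are necessary, while head dimension $2r$ needs only $O(\log^2 N)$ iterations. By changing the degrees of the motion, the jump can be placed at any $s$ with $r<s\le2r$ (Theorem 4.5). In particular, for each head dimension $r\ge2$, checking a binary certificate is provably easier than deciding whether one exists.

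We also show that head dimension $2r$ and a Boolean SAT oracle suffice for every problem with such certificates (Theorem 5.2). Extending our lower bound by one more dimension, for any such problem, would therefore prove $\mathbf P\ne\mathbf{NP}$.

The closest earlier results are about linear decision trees. Erickson [1999] proved that $k$-SUM on $n$ numbers needs $\Omega(n^{\lceil k/2\rceil})$ tests with $k$ variables, and Kane et al. [2019] showed that $O(kn\log^2n)$ tests with $2k$ variables suffice. For fixed $k$ this gap is polynomial. Ours is exponential for fixed $r$, and our tests may involve all variables. Theorem 5.2 is modelled on the transfer theorem of Fournier and Koiran [2000] for additive machines and uses the generalized comparisons of Kane et al. [2018].

**Organization** Section 2 fixes the models, and Section 3 translates head dimension into a property of BSS-machines. Section 4 contains the separation and Section 5 the matching upper bound. The proofs are in the appendix.

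## 2 Preliminaries

Throughout, $R$ is a ring with $\mathbb Z\subseteq R\subseteq\mathbb R$. A *problem* is a set of non-empty finite sequences over $R$. We write $[\varphi]\in\{0,1\}$ for the truth value of $\varphi$.

### 2.1 Transformers

We use the model of Ehrmuth [2026] with ReLU feedforward networks, the integer positional embedding and leftmost hard dot-product attention. All weights lie in $R$.

**Definition 2.1.** A *transformer* with $K$ layers, $H$ heads per layer and *head dimension* $r$ processes a sequence over $R^d$ as follows. It appends a zero vector, applies a feedforward network to each vector, and adds $i$ to a fixed coordinate of the $i$-th result. In a layer, every head has matrices $A,B\in R^{r\times d}$. At a position holding $u$, it returns the leftmost vector $v$ of the current sequence that maximizes $Au\cdot Bv$. A feedforward network maps $u$ and the $H$ returned vectors to the new vector at this position.

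**Definition 2.2.** The input numbers are placed in one fixed coordinate of otherwise zero vectors. An *iteration* applies the transformer to the stored sequence. Under **R**-recursion the output replaces this sequence, and under **S**-recursion only the last output vector is appended to it. The run ends when a designated halting coordinate of the last vector is non-zero. It *accepts* if this coordinate is positive and *rejects* otherwise.

All our results hold for both kinds of recursion.

### 2.2 BSS-Machines

**Definition 2.3.** A *linear $\mathbf{BSS}_R$-machine* has finitely many states and a tape of cells indexed by $\mathbb Z$. An input of length $\nu$ occupies the cells $1,\dots,\nu$, the cells $1-\nu,\dots,0$ contain $1$, and all others contain $0$. The machine sees a window of cells $h+1,\dots,h+m$, where $m$ is fixed and the *offset* $h$ is initially $0$. A state applies an affine map over $R$ to the window, changes $h$ by $\pm1$, branches on whether a polynomial in the window is $\ge0$, accepts, or rejects.

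**Definition 2.4.** A polynomial has *product rank* at most $r$ if it can be written as $u_1v_1+\dots+u_rv_r$ with $u_i,v_i$ of degree at most $1$. A machine uses *rank-$r$ branching* if all its branching polynomials have such a representation over $R$.

A polynomial of degree at most $2$ in $m$ variables has product rank at most $m+1$. So degree-2 branching is rank-$r$ branching for some $r$.

### 2.3 Complexity Classes

**Definition 2.5.** The class $\mathbf P^r_R$ contains the problems that a transformer of head dimension $r$ decides in a number of iterations polynomial in the input length. A problem $L$ is in $\mathbf{DNP}^r_R$ (digital NP) if there are $L'\in\mathbf P^r_R$ and an integer $c\ge1$ such that $X\in L$ if and only if $(X,w)\in L'$ for some $w\in\{0,1\}^{|X|^c}$.

## 3 Simulating Low-Rank Branching

A head prefers $v$ to $v'$ when $Au\cdot B(v-v')>0$, and this polynomial has product rank at most $r$. Conversely, one head of dimension $r$ evaluates a rank-$r$ branching state. All other parts of a machine step, including access to the tape, can be done with heads of dimension $1$. This refines the equivalence of Ehrmuth [2026].

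**Theorem 3.1.** *Let $r\ge1$. Transformers of head dimension $r$ decide the same problems as linear $\mathbf{BSS}_R$-machines with rank-$r$ branching. A transformer simulates $t$ machine steps in $t+1$ iterations. A machine simulates $t$ iterations on an input of length $\nu$ in time polynomial in $t+\nu$.*

For lower bounds we unfold the transformer into a tree, in the spirit of Bergsträßer et al. [2024].

**Lemma 3.2.** *Fix a transformer with $K$ layers, $H$ heads and head dimension $q$. Consider inputs of length $\nu$ in which some entries are fixed and the others form a real vector $z$. The first $t$ iterations are described by a finite decision tree with leaves labelled "accept", "reject" or "running". Each inner node tests the sign of a polynomial in $z$ of product rank at most $q$, and each path has at most $KHt(\nu+t)^2$ tests of degree $2$.*

*If the weights are rational and the fixed entries are bits, the tests can be chosen with integer coefficients of absolute value $2^{O(t+\log\nu)}$.*

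## 4 Separating Head Dimensions up to $2r$

Fix $2\le r<s\le2r$ and let $k=s-r$. Put $d_i=1$ for $1\le i\le k$ and $d_i=0$ for $k<i\le r$. Let $E_e$ be the space of real polynomials in $\tau$ of degree at most $e$. For

$$x\in\prod_{i=1}^rE_{d_i},\qquad y\in\prod_{i=1}^rE_{3-d_i}\qquad\text{we define}\qquad \pi(x,y)=\sum_{i=1}^rx_iy_i\in E_3 .$$

We identify $z=(x,y)$ with its $5r$ coefficients, of which $s$ belong to $x$. For $s=2r$, the vector $x(\tau)$ moves with constant velocity and $y(\tau)$ with constant acceleration.

**Definition 4.1.** An instance of $\mathrm{OBTUSE}_{r,s}$ consists of $z\in R^{5r}$ followed by the $n\ge1$ binary digits of a number $N<2^n$. It is accepted if $\pi(z)(j)<0$ for some $j\in\{1,\dots,N\}$. All other sequences are rejected.

### 4.1 Classifying the Available Tests

For every linear functional $\lambda$ on $E_3$, the form $\lambda\circ\pi$ has product rank at most $s$, because it is linear in the $s$ coefficients of $x$. Head dimension $s$ can therefore test the finite differences of $\pi(z)$ and perform a binary search. We have to show that smaller heads find no substitute for these tests, although they can use arbitrary affine functions of $z$.

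Let $U_x$ be the matrix of $y\mapsto\pi(x,y)$ in the monomial bases, and put

$$\delta(x)=\det(U_xU_x^{\mathsf T})\ge0,\qquad S_x=U_x^{\mathsf T}\operatorname{adj}(U_xU_x^{\mathsf T}).$$

Then $U_xS_x=\delta(x)I$. The polynomial $\delta$ is not zero, since $U_x$ is surjective when $x_1=\tau$ and $x_2=1$. Our hard instances lie, up to scaling, close to a generic point of

$$V=\{(x,y)\mid \delta(x)\neq0,\ \pi(x,y)=0\}.$$

Near such a point, a test can only be informative if it vanishes on $V$. The next two lemmas determine these tests.

**Lemma 4.2.** *Every real polynomial of degree at most $2$ that vanishes on $V$ equals $\lambda\circ\pi$ for a linear functional $\lambda$ on $E_3$.*

**Lemma 4.3.** *Let $\lambda\ne0$. Then $\lambda\circ\pi$ has product rank at least $r$. If its product rank is less than $s$, then $\lambda$ is a multiple of an evaluation $p\mapsto p(\theta)$ with $\theta\in\mathbb R$, or of the functional that returns the coefficient of $\tau^3$.*

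### 4.2 Hiding a Negative Value

So a head of dimension less than $s$ can only probe the sign of the cubic $\pi(z)$ at a single point or at infinity. A cubic that is negative on a very short interval around $j$ escapes every probe except the one at $j$. This last step is the familiar adversary for points in convex position [Dasgupta, 2004]. Like Erickson [1999], we construct one negative instance that can be perturbed into many positive ones.

**Lemma 4.4.** *Let $N\ge1$ and let $\mathcal F$ be a finite set of polynomials on $\mathbb R^{5r}$ of product rank less than $s$. There are $z_0,\dots,z_N\in\mathbb Z^{5r}$ with the following properties.*

1. *For $1\le j\le N$ we have $\pi(z_0)(j)>0$ and $\pi(z_j)(j)<0$.*
2. *For each $f\in\mathcal F$ there is at most one $j$ with $\operatorname{sign}f(z_j)\ne\operatorname{sign}f(z_0)$. There is none if $f$ has product rank less than $r$.*
3. *If all $f\in\mathcal F$ have integer coefficients of absolute value at most $L\ge2$, the entries of the $z_j$ are bounded by $(LN)^{O(1)}$, where the exponent depends only on $r$.*

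Applying this to the tree of Lemma 3.2 gives the separation.

**Theorem 4.5.** *Let $2\le r<s\le2r$. Then $\mathrm{OBTUSE}_{r,s}\in\mathbf{DNP}^r_R$, and the following holds for transformers of head dimension $q$.*

1. *If $q<r$, none of them decides the problem in a number of iterations bounded by a function of $n$. For $R=\mathbb R$, none decides it at all.*
2. *If $r\le q<s$, then $O(2^n)$ iterations suffice and $\Omega(2^{n/3})$ are necessary. More precisely, a transformer with $K$ layers and $H$ heads that decides all integer instances with given $n$ and $N$ within $t$ iterations satisfies*
$$KHt\,(5r+n+t)^2\ge N .$$
3. *If $q\ge s$, then $O(n^2)$ iterations suffice.*

The inequality does not involve the width, the feedforward networks or the size of the weights. It also applies when a different transformer is chosen for each $n$. For a fixed transformer with rational weights, we can bound the length of the hard instances.

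**Corollary 4.6.** *Fix a transformer with rational weights and head dimension less than $s$. There is a constant $C$ such that, for $b\ge Cn$, it needs $\Omega(\min\{b,2^{n/3}\})$ iterations to decide all instances of $\mathrm{OBTUSE}_{r,s}$ with $n$ digits and $b$-bit integer coefficients.*

## 5 Eliminating Certificates with Head Dimension $2r$

Over all certificates, a verifier can test exponentially many polynomials. We determine all their signs at once by testing combinations $ah+a'h'$ of two polynomials of product rank at most $r$. These have product rank at most $2r$. Kane et al. [2018] proved that combinations of two forms always give a shallow decision tree. We need a uniform algorithm, which we obtain by approximating ratios and then passing to a smaller subspace, an idea also used by Frank and Tardos [1987].

### 5.1 Locating the Input

Fix $r$ and constants $c\in R^e$. Consider the polynomials in $\mathbb Z[C_1,\dots,C_e,X_1,\dots,X_\nu]$ that have total degree at most $T$ in the $C_i$, total degree at most $1$ in the $X_i$, and coefficients whose absolute values sum to at most $2^T$. Let $\mathcal Q(\nu,T)$ be the set of sums of $r$ products of two such polynomials. An element is specified by its $2r$ factors, which takes polynomially many bits in $\nu+T$.

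**Lemma 5.1.** *There is a linear $\mathbf{BSS}_R$-machine with rank-$2r$ branching and a SAT oracle that, given $T$ and $X\in R^\nu$ with $\nu\ge0$, computes a binary string $\alpha$ in time polynomial in $\nu+T$. From $\alpha$ and any $h\in\mathcal Q(\nu,T)$, a fixed Turing machine computes $\operatorname{sign}h(c,X)$ in polynomial time.*

### 5.2 Simulating the Verifier

Once $\alpha$ is known, the verifier can be run symbolically without access to its numerical input. The existence of a certificate is then an ordinary NP question.

**Theorem 5.2.** *Let $r\ge1$. Every problem in $\mathbf{DNP}^r_R$ is decided in polynomial time by a linear $\mathbf{BSS}_R$-machine with rank-$2r$ branching and a SAT oracle.*

**Corollary 5.3.** *Let $r\ge2$ and $q\ge1$.*

1. *If $q<2r$, then $\mathbf{DNP}^r_R\not\subseteq\mathbf P^q_R$.*
2. *If $q\ge2r$ and $R\subseteq\mathbb Q$, then $\mathbf{DNP}^r_R\subseteq\mathbf P^q_R$ if and only if $\mathbf P=\mathbf{NP}$.*
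3. *If $q\ge2r$, then $\mathbf{DNP}^r_{\mathbb R}\subseteq\mathbf P^q_{\mathbb R}$ if and only if $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$.*

## 6 Conclusion

Every increase of the head dimension from $s-1\ge2$ to $s$ gives an exponential speed-up on a problem that was decidable before. For problems verifiable with head dimension $r$, unconditional lower bounds reach up to $2r-1$, and from $2r$ on the question becomes the classical one. Table 1 collects these results.

Table 1: The effect of the head dimension $q$, for $r\ge2$

| Head dimension | Iterations for $\mathrm{OBTUSE}_{r,2r}$ | $\mathbf{DNP}^r_{\mathbb Q}\subseteq\mathbf P^q_{\mathbb Q}$ |
|---|---|---|
| $q<r$ | unbounded, undecidable over $\mathbb R$ | false |
| $r\le q<2r$ | $2^{\Theta(n)}$ | false |
| $q\ge2r$ | $O(n^2)$ | equivalent to $\mathbf P=\mathbf{NP}$ |

**Universality** There is a universal BSS-machine [Blum et al., 1989], but no transformer in our model can simulate all others over $\mathbb R$ when given a suitable prompt. The prompt only adds fixed entries in Lemma 3.2, so Theorem 4.5(1) still applies once $r$ exceeds the head dimension of the simulator.

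**Average Attention** The comparisons in Lemma 3.2 determine all positions of maximal score, and an average of affine functions is affine. Hence the lower bounds of Theorem 4.5 also hold for average hard attention. Masks and other positional embeddings do not affect them either.

**Further Research** Our bounds concern exact decisions, and the exponential bound needs exponentially long numbers. This is unavoidable, since head dimension $1$ can extract the digits of $b$-bit integers and solve the problem in time polynomial in $b+n$. In particular, we do not settle the conjecture of Amsel et al. [2024] on approximation by deep low-rank transformers. Our proofs also do not cover softmax, layer normalization or gated activations, which produce non-affine values. Finally, the true exponent in Theorem 4.5(2) lies between $n/3$ and $n$ and may depend on the kind of recursion.

## A Proofs of Section 3

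**Proof of Theorem 3.1.** A machine simulates a transformer by keeping the current sequence on its tape. Feedforward networks need only affine maps and affine tests. For each head and position, the machine scans the sequence and compares the next vector $v$ with the best earlier vector $v'$ through the sign of $Au\cdot B(v-v')$. This uses rank-$r$ branching and polynomial time.

For the converse, we first describe four operations within one iteration. Let $Y_1,\dots,Y_{\ell-1}$ be the stored vectors and $Y_\ell=0$ the appended one, where $\ell\ge2$. Position $j$ keeps $Y_j$, $j$ and the constant $1$. It writes intermediate results to separate coordinates, which are zero in all stored vectors.

*Local operations.* Feedforward networks over $R$ compute affine maps, maxima, minima, absolute values and Boolean functions of bits. They compare integers by $[a\le b]=\mathrm{ReLU}(b-a+1)-\mathrm{ReLU}(b-a)$.

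*Lookup.* Suppose each position $j$ has computed a number $\kappa_j$. A head with score $1\cdot\kappa_j$ gives all positions the data of the leftmost position with maximal $\kappa_j$. With $\kappa_j=j$, all positions learn $\ell$.

*Selection.* A position can multiply a computed number $a$ by a computed bit $b$. As in Ehrmuth [2026], we use a bound on all values. Let $g_j=\|Y_j\|_1+\ell-j$ and $G=\max_jg_j\ge\ell-1\ge1$. The entries of the input layer are at most $2G$ in absolute value. Heads only copy vectors and feedforward networks grow at most linearly. So there is an integer $C$, depending only on the layers built so far, with $|a|\le CG$. Since $\min_jg_j=g_\ell=0$, the head with score $(2b-1)g_j$ returns a position with $g_j=bG$. Then
$$ba=\max\{-CbG,\ \min\{a,CbG\}\}.$$

*Test.* Suppose all positions know $u,v\in R^r$. By selection, position $j$ computes the key $[j=1]\,v$. With query $u$, the score is $u\cdot v$ at position $1$ and $0$ elsewhere. Copying the bit $[j=1]$ from the chosen position therefore gives $[u\cdot v\ge0]$. This is the only operation that may need a head of dimension greater than $1$.

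The stored sequence will consist of the input followed by one *record* for each configuration of the machine. A record contains a marker bit, the state in one-hot encoding, the input length $\nu$, the offset $h$ and the contents of the window. These coordinates are zero in input vectors. Given $\nu$, the initial content of a cell $a$ is obtained from a lookup with $\kappa_j=[j=a]$ and a selection according to whether $1\le a\le\nu$, $1-\nu\le a\le0$, or neither.

In each iteration, all positions look up $Y_{\ell-1}$. If it is not a record, then $\nu=\ell-1$ and they assemble the initial record. Otherwise they compute the successor record for every possible state and select the right one. Computation states are local operations, and branching states are tests.

For a shift from $h$ to $h+1$, the content of cell $h+m+1$ is needed. We recover it from the history, following Pérez et al. [2021]. A lookup with $\kappa_j=j\cdot[Y_j\text{ is a record with offset }h+1]$ finds the last such record, if there is one. Offsets change by at most $1$ per step, so all later offsets were at most $h$. The last window entry of this record is thus the current content of the cell. If there is no such record, the cell has never been in the window and has its initial content. A shift to $h-1$ is symmetric.

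The halting coordinate of the new record is $1$ for an accepting state, $-1$ for a rejecting state and $0$ otherwise. By a final selection, position $\ell$ outputs the new record and each position $j<\ell$ outputs $Y_j$. Both kinds of recursion then produce the same sequence. □

**Proof of Lemma 3.2.** We follow the computation and maintain, on every path, an affine function of $z$ for each computed entry. For a ReLU gate or the halting condition we test the sign of an affine function. For a head at one position of a sequence of length $\ell\le\nu+t$, we find the maximizer with $\ell-1$ tests $Au\cdot B(v-v')$. These have product rank at most $q$. In both cases the result is again affine on each branch. There are at most $KHt(\nu+t)$ evaluations of heads, which gives the count.

For rational weights, one iteration multiplies a common denominator of all coefficients by a constant. It increases their largest absolute value from $a$ to $O(a+\nu+t)$. Multiplying each test by a positive common denominator gives the last claim. □

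## B Proofs of Section 4

**Proof of Lemma 4.2.** The set $V$ is invariant under $(x,y)\mapsto(ax,by)$ for $a\ne0$. So we may treat the parts of each bidegree in $(x,y)$ separately. A part that does not involve $y$ vanishes on the dense set $\{\delta\neq0\}$ and is zero.

For $i\ne j$ and $g\in E_{3-d_i-d_j}$, let $\sigma_{ij}(x,g)$ be the tuple $y$ with $y_i=gx_j$, $y_j=-gx_i$ and all other components zero. Then $(x,\sigma_{ij}(x,g))\in V$ whenever $\delta(x)\neq0$. By continuity, a polynomial that vanishes on $V$ vanishes at these points for all $x$.

*Step 1: bilinear forms have no off-diagonal blocks.* Let $f(x,y)=\sum_{j,i}f_{ji}(x_j,y_i)$ be bilinear and zero on $V$. Let $i\ne j$. Evaluating $f(x,\sigma_{ij}(x,g))$ at an $x$ whose only non-zero component is $x_j$ gives
$$f_{ji}(x_j,gx_j)=0 .$$
If $d_j=0$, then $g$ ranges over all of $E_{3-d_i}$, so $f_{ji}=0$. If $d_j=1$, put $e=3-d_i\ge2$ and $F(a,b)=f_{ji}(\tau^a,\tau^b)$. Taking $g=\tau^c$ with $0\le c\le e-1$ and $x_j=1,\ \tau,\ 1+\tau$ yields
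$$F(0,c)=0,\qquad F(1,c+1)=0,\qquad F(0,c+1)+F(1,c)=0 .$$
The first two equations cover all entries except $F(1,0)$ and $F(0,e)$. Since $e\ge2$, the third gives $F(1,0)=-F(0,1)=0$ and $F(0,e)=-F(1,e-1)=0$. So again $f_{ji}=0$.

*Step 2: the diagonal blocks come from one functional.* By Step 1, the equation $f(x,\sigma_{ij}(x,g))=0$ now reads
$$f_{ii}(x_i,gx_j)=f_{jj}(x_j,gx_i).\tag{1}$$
If $d_r=0$, put $\lambda(p)=f_{rr}(1,p)$. Then $f_{rr}(x_r,y_r)=\lambda(x_ry_r)$, and (1) with $j=r$ and $x_r=1$ gives $f_{ii}(x_i,y_i)=\lambda(x_iy_i)$ for $i<r$.

Otherwise all $d_i$ equal $1$. With $F_i(a,b)=f_{ii}(\tau^a,\tau^b)$, equation (1) says $F_i(a,c+b)=F_j(b,c+a)$ for $a,b,c\in\{0,1\}$ and $i\ne j$. The cases $a=b$ show that
$$\lambda_0=F_i(0,0),\quad\lambda_1=F_i(0,1),\quad\lambda_2=F_i(1,1),\quad\lambda_3=F_i(1,2)$$
do not depend on $i$. The cases $(a,b,c)=(1,0,0)$ and $(0,1,1)$ give $F_i(1,0)=\lambda_1$ and $F_i(0,2)=\lambda_2$. Hence $F_i(a,b)=\lambda_{a+b}$, and we put $\lambda(\tau^a)=\lambda_a$. In both cases $f=\lambda\circ\pi$.

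*Step 3: forms in $y$ alone are zero.* A linear form can be squared, so it suffices to consider a quadratic form $\beta(y,y)$ that vanishes on $V$. Here $\beta(y,y')=\sum_{i,l}\beta_{il}(y_i,y'_l)$ is symmetric and bilinear. For $\delta(x)\ne0$, polarization shows that $\beta$ vanishes on $\ker U_x\times\ker U_x$. So for fixed $i\ne j$ and $g$, the bilinear form $(x,y)\mapsto\beta(\sigma_{ij}(x,g),y)$ vanishes on $V$. Step 1 gives $\beta_{il}(gx_j,y_l)=0$ for all $l\ne j$. The products $gx_j$ span $E_{3-d_i}$, so $\beta_{il}=0$ whenever there is an index $j\notin\{i,l\}$.

This leaves only the block $\beta_{12}$ for $r=2$. From $\beta(\sigma_{12},\sigma_{12})=0$ we get $\beta_{12}(gx_2,gx_1)=0$. Write $b_{a,a'}=\beta_{12}(\tau^a,\tau^{a'})$ and recall that $d_1=1$. Polarization in $g$ gives
$$b_{c+u,\,c'+v}+b_{c'+u,\,c+v}=0\qquad(0\le c,c'\le2-d_2,\ \ 0\le u\le d_2,\ \ 0\le v\le1).$$
If $d_2=1$, the cases $c=c'$ show that all entries other than $b_{0,2}$ and $b_{2,0}$ vanish. These two both equal $-b_{1,1}=0$.

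If $d_2=0$, the cases $c=c'$ give $b_{a,a}=b_{a,a+1}=0$ for $a=0,1,2$. The remaining six entries vanish in turn:
$$b_{1,0}=-b_{0,1},\quad b_{2,1}=-b_{1,2},\quad b_{0,2}=-b_{1,1},\quad b_{1,3}=-b_{2,2},\quad b_{2,0}=-b_{0,2},\quad b_{0,3}=-b_{2,1}.$$
So $\beta=0$. □

**Proof of Lemma 4.3.** Put $\lambda_a=\lambda(\tau^a)$. The matrix of the bilinear form $\lambda\circ\pi$ is block diagonal. It has $r-k$ blocks $(\lambda_0\ \lambda_1\ \lambda_2\ \lambda_3)$ and $k$ blocks
$$J=\begin{pmatrix}\lambda_0&\lambda_1&\lambda_2\\ \lambda_1&\lambda_2&\lambda_3\end{pmatrix}\neq0 .$$
As a quadratic form on $\mathbb R^{5r}$, it therefore has rank $2(r-k+k\operatorname{rank}J)$. The quadratic part of a polynomial of product rank at most $q$ depends on at most $2q$ linear forms, so its rank is at most $2q$. Hence $q\ge r-k+k\operatorname{rank}J\ge r$, and $q<s$ forces $\operatorname{rank}J=1$.

If the first row of $J$ is zero, only $\lambda_3$ is non-zero. Otherwise the second row is $\theta$ times the first for some $\theta\in\mathbb R$, so $\lambda_a=\lambda_0\theta^a$ with $\lambda_0\ne0$. □

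For the next two proofs we parametrize $V$ by
$$\psi(x,w)=(x,\ \delta(x)w-S_xU_xw).$$
This polynomial map has integer coefficients and satisfies $\pi\circ\psi=0$. Every $(x,y)\in V$ equals $\psi(x,y/\delta(x))$. So if a polynomial $f$ does not vanish on all of $V$, then $f\circ\psi$ is a non-zero polynomial.

**Proof of Lemma 4.4.** We may assume $0\notin\mathcal F$. Let $\hat f$ be the homogeneous part of $f$ of highest degree. Its product rank is at most that of $f$. Call $f$ *critical* if $\hat f=\lambda_f\circ\pi$ for some functional $\lambda_f$. By Lemma 4.3, a critical $f$ has product rank at least $r$, and $\lambda_f$ is a non-zero multiple of the coefficient of $\tau^3$ or of an evaluation at a point $\theta_f$.

If $f$ is not critical, then $\hat f\circ\psi\ne0$ by Lemma 4.2. Choose an integer point $\omega$ at which $\delta$ and all these finitely many polynomials are non-zero, and let $z=(x,y)=\psi(\omega)$.

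Choose a positive integer $W$ such that $W>|\theta_f|$ for all $\theta_f$, and $W|\theta_f-j|>1$ for all $j\in\{1,\dots,N\}$ with $j\ne\theta_f$. Define
$$p_0=(\tau+W)(\tau^2+1),\qquad p_j=(\tau+W)\big(W^2(\tau-j)^2-1\big)\quad(1\le j\le N).$$
These cubics have positive leading coefficients. They are positive at every $\theta_f$, except that $p_j(\theta_f)<0$ when $j\ge1$ and $\theta_f=j$. For a large positive integer $Z$ let
$$z_j=\big(Z^2x,\ Z^2y+Z\,S_xp_j\big)\in\mathbb Z^{5r}\qquad(0\le j\le N).$$
Then $\pi(z_j)=Z^3\delta(x)\,p_j$ with $\delta(x)>0$, which proves (1).

Regard $f(z_j)$ as a polynomial in $Z$. If $f$ is not critical, its leading term is $\hat f(z)Z^{2\deg f}$, independently of $j$. If $f$ is critical, then $f-\hat f$ is affine and
$$f(z_j)=\delta(x)\lambda_f(p_j)\,Z^3+O(Z^2)\qquad\text{with }\lambda_f(p_j)\ne0 .$$
For sufficiently large $Z$, all these finitely many values have the signs of their leading terms. The signs of $f(z_j)$ and $f(z_0)$ then differ only if $f$ is critical and $\theta_f=j$. This proves (2).

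For (3) we make the three choices explicit. By Cauchy's bound, a non-zero integer polynomial in one variable with coefficients bounded by $L'$ has no root greater than $L'+1$.

The polynomials $\delta$ and $\hat f\circ\psi$ have integer coefficients of size $O(L)$ and degree less than a constant $e$. Substituting $\omega=(a,a^e,a^{e^2},\dots)$ sends distinct monomials to distinct powers of $a$. So some integer $a=O(L)$ is suitable, and $z$ has entries of size $L^{O(1)}$.

The numbers $\lambda_f(1)$ and $\lambda_f(\tau)$ are coefficients of $f$, and $\theta_f=\lambda_f(\tau)/\lambda_f(1)$. Hence $|\theta_f|\le L$, and $|\theta_f-j|\ge1/L$ for $j\ne\theta_f$. So $W=L+1$ is suitable.

Finally, each $f(z_j)$ is a non-zero polynomial in $Z$ with integer coefficients of size $(LN)^{O(1)}$, so some $Z=(LN)^{O(1)}$ is suitable. □

**Proof of Theorem 4.5.** *Upper bounds.* By Theorem 3.1 it suffices to describe machines. They first check the format and compute $N$ in $O(n)$ steps. By doubling and adding, a stored number can be multiplied by an integer with $O(n)$ bits in $O(n)$ steps, using a constant number of cells. So a stored cubic can be evaluated at such an integer in $O(n)$ steps.

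A verifier reads $j$ from the certificate and checks $1\le j\le N$. It then computes all $x_i(j)$ and $y_i(j)$ and tests $\sum_ix_i(j)y_i(j)$ with one rank-$r$ branching. This shows membership in $\mathbf{DNP}^r_R$. To try all $j$ in $O(n+N)$ steps, a machine repeatedly applies the fixed linear map induced by $\tau\mapsto\tau+1$ to $z$ and tests $\pi(z)(0)$.

For rank-$s$ branching, write $p=\pi(z)=\sum_{a=1}^s\xi_aw_a$. Here the $\xi_a$ are the coefficients of $x$, and each $w_a$ is some $y_i$ or $\tau y_i$. Let $\Delta g(\tau)=g(\tau+1)-g(\tau)$. For $i\le2$ and $1\le j\le N$, the sign of $\Delta^ip(j)=\sum_a\xi_a\,\Delta^iw_a(j)$ is found in $O(n)$ steps.

If $\Delta g$ is monotone on an interval of integers, a binary search with $O(n)$ sign tests splits it into at most two intervals on which $\Delta g$ is everywhere non-negative or everywhere negative. On each of them $g$ is monotone. Since $\Delta^2p$ is affine, we can apply this to $g=\Delta p$ and then to $g=p$. This partitions $\{1,\dots,N\}$ into at most four intervals on which $p$ is monotone, and it remains to test their endpoints. The total time is $O(n^2)$.

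*Lower bounds on time.* Let $q<s$. Fix $n$, $N\ge1$ and $t$, and suppose that all integer instances with these $n$ and $N$ are decided within $t$ iterations. Apply Lemma 4.4 to the set of all tests in the tree of Lemma 3.2. The point $z_0$ is rejected and $z_1,\dots,z_N$ are accepted. So for each $j\ge1$, the path of $z_0$ contains a test that has different signs at $z_0$ and $z_j$.

For $q<r$ there is no such test, whatever the value of $t$. For $r\le q<s$, these $N$ tests are distinct. They have product rank at least $r\ge2$ and hence degree $2$. This gives $KHt(5r+n+t)^2\ge N$, and $N=2^n-1$ gives $t=\Omega(2^{n/3})$.

*Undecidability.* Let $q<r$, $R=\mathbb R$ and $n=N=1$. The trees for all $t$ together contain countably many non-zero tests $f$. By Lemmas 4.2 and 4.3, none of them vanishes on $V$. The zero sets of $\delta$ and of the polynomials $f\circ\psi$ have measure zero, so there is a point $z=(x,y)\in V$ at which all these tests are non-zero.

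A correct transformer rejects $z$ after finitely many tests. It therefore rejects a neighbourhood of $z$. But $\pi(x,y-\varepsilon S_x1)$ is the negative constant $-\varepsilon\delta(x)$ for every $\varepsilon>0$, so these instances must be accepted. □

**Proof of Corollary 4.6.** Let $N=2^n-1$ and suppose $KHt(5r+n+t)^2<N$. By the previous proof, one of $z_0,\dots,z_N$ is not decided correctly within $t$ iterations. By Lemma 3.2 and Lemma 4.4(3), its entries have at most $C'(t+n)$ bits, where $C'$ depends only on the transformer and $r$. This is at most $b$ when $b\ge2C'n$ and $t\le b/(2C')$. □

## C Proofs of Section 5

**Proof of Lemma 5.1.** Write $\mathcal Q=\mathcal Q(\nu,T)$ and $h^*=h(c,X)$. A linear machine can simulate a Turing machine. It can also evaluate the factors of any $h\in\mathcal Q$ in polynomial time, using additions, subtractions and multiplications by the fixed constants $c_i$. With rank-$2r$ branching it can therefore find the sign of $ah^*+a'h'^*$ for $h,h'\in\mathcal Q$ and integers $a,a'$ of polynomial length.

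We identify the elements of $\mathcal Q$ with their coefficient vectors in $\mathbb Z^D$, where $D\le(2T+1)^e(\nu+1)^2$. Their entries are bounded by $L=r4^T$. Put $\Gamma=D\cdot D!\,L^D$, a number of polynomial length. If $b_1,\dots,b_l\in\mathcal Q$ are linearly independent and $h=\sum_j\gamma_jb_j\in\mathcal Q$, then Cramer's rule gives
$$\sum_j|\gamma_j|\le\Gamma.\tag{2}$$

The machine works in rounds, starting with $\mathcal Q_0=\mathcal Q$. Membership of an element of $\mathcal Q$ in $\mathcal Q_i$ will be decidable in polynomial time from the binary data of the earlier rounds. Round $i$ has four steps.

1. Find a basis $b_1,\dots,b_l\in\mathcal Q_i$ of the span of $\mathcal Q_i$. Whether $\mathcal Q_i$ has an element outside the span of those already chosen is an NP question. So the factors of such an element can be found by prefix search with the oracle.
2. Find an index attaining $\mu=\max_j|b_j^*|$. If $l=0$ or $\mu=0$, then $h^*=0$ for all $h\in\mathcal Q_i$, and the machine stops.
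3. By binary search, find dyadic rationals $\rho_j$ of polynomial length with $|b_j^*/\mu-\rho_j|\le1/(4\Gamma^2)$. Each test has the form $2^ub_j^*-a\mu\ge0$ with integers $u\ge0$ and $a$, and is available because $\mu$ is one of the numbers $\pm b_{j'}^*$.
4. For $h=\sum_j\gamma_jb_j\in\mathcal Q_i$ put $\rho(h)=\sum_j\gamma_j\rho_j$, and define
$$\mathcal Q_{i+1}=\{h\in\mathcal Q_i\mid |\rho(h)|\le1/(4\Gamma)\}.$$

By (2), we have $|h^*/\mu-\rho(h)|\le1/(4\Gamma)$ for all $h\in\mathcal Q_i$. Hence $\operatorname{sign}h^*=\operatorname{sign}\rho(h)$ for $h\in\mathcal Q_i\setminus\mathcal Q_{i+1}$, and $|h^*|\le\mu/(2\Gamma)$ for $h\in\mathcal Q_{i+1}$.

Suppose that $\mathcal Q_{i+1}$ had the same span as $\mathcal Q_i$. Expressing each $b_j$ in a basis taken from $\mathcal Q_{i+1}$ and using (2) would give $|b_j^*|\le\mu/2$ for all $j$, contradicting the definition of $\mu>0$. So the dimension decreases, and at most $D$ rounds are completed.

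Let $\alpha$ list $\Gamma$ together with the bases and the numbers $\rho_j$ of all completed rounds. Given $\alpha$ and $h$, a Turing machine computes $\rho(h)$ round by round with Gaussian elimination. It returns $\operatorname{sign}\rho(h)$ in the first round where $|\rho(h)|>1/(4\Gamma)$, and $0$ if there is no such round. The same procedure decides membership in the sets $\mathcal Q_i$. □

**Proof of Theorem 5.2.** By Theorem 3.1, we may take as verifier a linear machine with rank-$r$ branching, window size $m$ and running time at most $t$, where $t$ is polynomial in $\nu=|X|$. Let $c$ list the coefficients of its affine maps and of the factors of its branching polynomials.

For a fixed binary certificate $w$, represent each cell by an integer polynomial in $C_1,\dots,C_e,X_1,\dots,X_\nu$. By induction, after $i$ steps these polynomials have degree at most $1$ in the $X_j$ and degree at most $i$ in the $C_j$, and the absolute values of their coefficients sum to at most $(m+1)^i$. So there is a $T=O(t)$ such that, for every $w$, every test is an element of $\mathcal Q(\nu,T)$ with explicitly known factors.

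Compute $\alpha$ by Lemma 5.1. Given $\alpha$ and $w$, a Turing machine carries out this symbolic simulation in polynomial time, obtaining the outcome of each test from $\alpha$. One further oracle query decides whether some $w$ is accepted. □

**Proof of Corollary 5.3.** Part (1) is Theorem 4.5 with $s=2r$.

If $\mathbf P=\mathbf{NP}$, the machine of Theorem 5.2 can answer its oracle queries itself in polynomial time. If $R=\mathbb R$ and $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$, it can do so with one additional constant, as in Siegelmann and Sontag [1994]. We concatenate the descriptions of polynomial-size circuits for SAT and use the resulting bits, written as $1$ and $3$, as the base-$4$ digits of this constant. Each digit is extracted by multiplying by $4$, comparing with $3$ and subtracting the digit. In both cases, Theorem 3.1 gives $\mathbf{DNP}^r_R\subseteq\mathbf P^{2r}_R\subseteq\mathbf P^q_R$.

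Conversely, SAT as a set of binary sequences lies in $\mathbf{DNP}^1_R$. So the inclusion yields a polynomial-time linear machine for SAT with rank-$q$ branching. If $R\subseteq\mathbb Q$, all numbers in its computations on binary inputs have polynomial length, and hence $\mathbf P=\mathbf{NP}$.

For $R=\mathbb R$, the conclusion is a case of the elimination of constants by Koiran [1997], and it also follows from Lemma 5.1. On binary inputs of length $n$, all tests are polynomials in the constants alone. They lie in $\mathcal Q(0,T)$, defined with $q$ in place of $r$, for some $T$ polynomial in $n$. The string $\alpha$ then depends only on $n$, and as advice it allows the symbolic simulation of the machine in polynomial time. Hence $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$. □
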